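# EXCEPTIONAL POINTS OF DEPTH FOR FUNCTIONAL DATA: CONSISTENCY AND QUASI-ANALYTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated depths are consistent for every distribution because the points of the domain where the sample marginal depth fails to converge form a set of measure zero. We ask when this exceptional set is empty. The question is answered for the halfspace and simplicial depths of random functions from $[0,1]^d$ to $\mathbb R^K$, on the scale of strongly log-convex Denjoy–Carleman classes. In a quasi-analytic class, and in particular for real-analytic paths, the marginal depths converge uniformly over the domain under every distribution. In every other class some distribution has an almost surely residual exceptional set. In such a class no functional depth of any form can be invariant, vanish at infinity, be positive at centers of symmetry and be universally consistent. The positive results rest on a uniform law of large numbers for Borel families of sets that are individually definable in one o-minimal structure, with no bound on their complexity. For curves and the halfspace depth, the worst-case rate of convergence is found, up to a factor $n^{o(1)}$, under logarithmic tail bounds on the number of orientation changes of $K+1$ paths.

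**Mathematics Subject Classification.** 62G20, 60F15, 26E10, 03C64.

**Keywords and phrases.** Exceptional set, functional data, generalized median, integrated depth, o-minimality, quasi-analyticity, universal consistency.

## 1. Introduction

Statistical depth orders multivariate observations from the center outwards. For a function $x$, it is common to compute the depth of each value $x(t)$ with respect to the marginal distribution at $t$, and then to summarize over the domain. Two summaries prevail:

- the integral with respect to a measure $\mu$, used by Fraiman and Muniz [6] and Claeskens *et al.* [2];
- the infimum, proposed by Mosler [16] and recommended for boxplots in [18].

Nagy, Gijbels, Omelka and Hlubinka [17] proved that integrated depths are strongly consistent for every distribution of continuous functions. They also isolated the delicate step. At each $t$ the marginal depth converges outside a null event $N_t$, but there are uncountably many such events ([17], Eq. (5.5)). Their proof avoids the union $\bigcup_tN_t$ by Fubini's theorem, which shows that the points of non-convergence form a $\mu$-null set.

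We ask whether the union itself is null, and how smooth the paths must be for this to hold under every distribution. This matters whenever points of the domain are selected after seeing the data, as happens with an infimum, with estimated weights, or with the largest error of a median function.

Uniform convergence over the domain is known to fail in general [7, 11, 12]. The available sufficient conditions restrict the distribution. Gijbels and Nagy [7] use conditions such as continuous marginals or finite-dimensional support. Kuelbs, Kurtz and Zinn [11] obtain a central limit theorem from a regularity condition on the distributional transforms. We seek conditions on the paths alone, so that atoms and degenerate marginals are allowed. Our contributions are:

1. a uniform law of large numbers for random sets definable in an o-minimal structure, under Borel measurability only;
2. a proof that, among the classes of Section 2.3, exactly the quasi-analytic ones exclude exceptional points for the halfspace and simplicial depths, in any dimension of domain and range;
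3. a proof that the same condition decides whether any invariant, non-degenerate, universally consistent depth can vanish at infinity, a property that integrated depths lack ([17], Sect. 4.4);
4. worst-case rates for the halfspace depth of curves in $\mathbb R^K$, with a transition at the tail exponent $K+1$ and exponents that cannot be improved.

Laws of large numbers based on o-minimality, including the recent ones in [19, 21], rely on the fact that a *uniformly* definable family is a Vapnik–Chervonenkis (VC) class [13]. Analytic functions do not form such a family. We adapt instead the random sampling method of Clarkson [3] and Haussler and Welzl [8]. For uniformly definable families this method was developed by Chernikov, Galvin and Starchenko [1].

Section 2 states the main theorem. Section 3 treats random definable sets, Section 4 consistency, and Section 5 rates. The two longer proofs are in the appendices.

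## 2. Marginal depths and classes of smooth functions

### 2.1. Marginal depths and exceptional points

Let $T=[0,1]^d$. As in [17], $\mathcal C^K(T)$ denotes the continuous functions $x\colon T\to\mathbb R^K$, here with the norm $\|x\|=\sup_t|x(t)|$. Let $X,X_1,X_2,\dots$ be independent with Borel distribution $P$ on this space. Write $P_n$ for the empirical measure of $X_1,\dots,X_n$, and $P_t$, $P_{n,t}$ for the marginals at $t$.

For a distribution $Q$ on $\mathbb R^K$, the halfspace and simplicial depths are
$$hD(u;Q)=\inf\{Q(H)\colon H\ni u \text{ a closed halfspace}\},$$
$$sD(u;Q)=Q^{K+1}\{(z_0,\dots,z_K)\colon u\in\operatorname{conv}(z_0,\dots,z_K)\}.$$
A point $u$ is a center of halfspace symmetry of $Q$ exactly when $hD(u;Q)\ge1/2$. We shall use the bound
$$hD(u;P_t)\le \mathsf P(\|X\|\ge|u|). \tag{2.1}$$

**Definition 2.1.** For $D\in\{hD,sD\}$ put
$$S_n(t;D)=\sup_{u\in\mathbb R^K}|D(u;P_{n,t})-D(u;P_t)|.$$
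The *exceptional set* is the random set $\mathcal E(D)=\{t\in T\colon S_n(t;D)\not\to0\}$.

Thus $\bigcup_tN_t$ is the event $\mathcal E(D)\ne\emptyset$. The quantity $\sup_tS_n(t;D)$ bounds the error of the integrated depth $\int D(x(t);P_t)\,d\mu(t)$ for all $x$ and all probability measures $\mu$ at once. It also bounds the error of the infimal depth
$$ID(x;P)=\inf_{t\in T}hD(x(t);P_t).$$

### 2.2. Desirable properties

Consider a depth $F(x;P)\in[0,1]$ defined for functions in a given algebra and for distributions concentrated on it. We use four requirements.

- **(F₁)** *Invariance:* $F(ax+b;P_{aX+b})=F(x;P_X)$ for all functions $a>0$ (scalar) and $b$ (vector-valued) of the class.
- **(F₂)** *Vanishing at infinity:* $F(x;P)\to0$ as $\|x\|\to\infty$.
- **(F₃)** *Non-degeneracy:* $F(0;P)>0$ if $X$ and $-X$ have the same distribution.
- **(F₄)** *Universal consistency:* $F(x;P_n)\to F(x;P)$ in probability, for each $P$ and each fixed $x$.

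Condition (F₁) is a weak form of $(\mathrm{DF}_1^A)$ and $(\mathrm{DF}_1^B)$ of [17], and (F₂) is $(\mathrm{DF}_4)$. The integrated halfspace depth satisfies (F₁), (F₃) and (F₄), but in general not (F₂).

### 2.3. Denjoy–Carleman classes

A *weight sequence* is a positive sequence $M=(M_j)_{j\ge0}$ such that $1=M_0\le M_1$ and $M_j/j!$ is log-convex. The class $\mathcal C_M$ consists of the restrictions to $T$ of smooth functions $f$ that satisfy
$$|\partial^\alpha f|\le B^{|\alpha|+1}M_{|\alpha|}\qquad\text{for all }\alpha$$
on some neighborhood of $T$, for some $B$. It is an algebra. Let $\mathcal P_M$ be the set of distributions concentrated on a Borel subset of $\mathcal C_M^K$.

The class is called *quasi-analytic* if
$$\sum_{j\ge0}M_j/M_{j+1}=\infty. \tag{2.2}$$
The choice $M_j=j!$ gives the real-analytic functions. The classes with $M_j=j!\,\log^{sj}(j+e)$, $s>0$, are quasi-analytic exactly for $s\le1$. The Gevrey classes $M_j=(j!)^s$, $s>1$, are not quasi-analytic.

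**Theorem 2.2.** *Let $d,K\ge1$, let $M$ be a weight sequence, and let $D$ be $hD$ or $sD$. The following are equivalent.*

*(i) The class $\mathcal C_M$ is quasi-analytic.*

*(ii) For every $P\in\mathcal P_M$, $\sup_tS_n(t;D)\to0$ almost surely.*

*(iii) For every $P\in\mathcal P_M$, the set $\mathcal E(D)$ is almost surely empty.*

*(iv) Some $F\colon\mathcal C_M^K\times\mathcal P_M\to[0,1]$ satisfies* (F₁)–(F₄).

*For $K\ge2$ they are also equivalent to:*

*(v) If $P\in\mathcal P_M$ and each $P_t$ has a unique center of halfspace symmetry $x^*(t)$, then almost surely any maximizers $x_n(t)$ of $hD(\cdot\,;P_{n,t})$ satisfy $\sup_t|x_n(t)-x^*(t)|\to0$.*

The proof is completed in Section 4.3.

## 3. Random definable sets

An *o-minimal structure* is a sequence of Boolean algebras of subsets of $\mathbb R^p$, $p\ge1$, with three properties. It contains the semialgebraic sets. It is closed under products and coordinate projections. Its subsets of $\mathbb R$ are the finite unions of points and intervals. Its members are called *definable*, and so are maps with definable graph.

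We use two facts.

- **(O₁)** If all fibers $\{s\colon(\theta,s)\in Z\}$ of a definable set $Z\subset\mathbb R^{p+1}$ are finite, then their cardinalities are bounded ([22], Chap. 3).
- **(O₂)** If $M$ is a weight sequence satisfying (2.2), there is one o-minimal structure in which all members of $\mathcal C_M$ are definable (Rolin, Speissegger and Wilkie [20]).

Fix an o-minimal structure and a standard Borel space $Y$. Call $Z\subset Y\times\mathbb R^p$ *tame* if it is Borel and each section $Z_y\subset\mathbb R^p$ is definable. Nothing is assumed about how the definition of $Z_y$ depends on $y$. We say that $Z_y$ *splits* a set $C$ if both $C\cap Z_y$ and $C\setminus Z_y$ are non-empty.

**Theorem 3.1.** *Let $Z\subset Y\times\mathbb R^p$ be tame and let $Q$ be a probability measure on $Y$.*

*(i) For each $\varepsilon>0$, $\mathbb R^p$ has a finite partition into definable sets $C$ such that $Q\{y\colon Z_y\text{ splits }C\}\le\varepsilon$.*

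*(ii) The empirical measures $Q_n$ of a random sample from $Q$ satisfy*
$$\sup_{\theta\in\mathbb R^p}\big|(Q_n-Q)\{y\colon\theta\in Z_y\}\big|\to0\quad\text{almost surely}.$$

The proof is in Appendix A. As an illustration, let $f(y,\theta)$ be Borel, and analytic in $\theta$ on a neighborhood of a compact cube. Then the sets $\{y\colon f(y,\theta)\ge0\}$, with $\theta$ in the cube, form a Glivenko–Cantelli class for every distribution. Their VC dimension can be infinite, since polynomials interpolate arbitrary values.

## 4. Consistency

### 4.1. Definable paths

**Theorem 4.1.** *Let $P$ be concentrated on a Borel set $Y\subset\mathcal C^K(T)$ whose members are definable in one o-minimal structure. Then $\sup_tS_n(t;D)\to0$ almost surely, for $D=hD$ and $D=sD$.*

*Proof.* Fix $L\in\mathbb N$. The set of all $(x;t,v_1,c_1,\dots,v_L,c_L)$ with $x\in Y$, $t\in T$ and $v_l\cdot x(t)\ge c_l$ for all $l$ is tame. By Theorem 3.1,
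$$\Delta_n^L:=\sup_{t\in T}\sup_W|P_{n,t}(W)-P_t(W)|\to0\quad\text{almost surely},$$
where $W$ ranges over the intersections of at most $L$ closed halfspaces. Clearly $S_n(t;hD)\le\Delta_n^1$.

For $sD$ we follow Dümbgen [5]. Given $u,z_1,\dots,z_K$, the set
$$\{z_0\colon u\in\operatorname{conv}(z_0,\dots,z_K)\}$$
is either $\mathbb R^K$ or the translate by $u$ of the cone generated by the vectors $u-z_i$. Such a cone is an intersection of at most $L=L(K)$ closed halfspaces. Replacing the factors of $P_t^{K+1}$ by $P_{n,t}$ one at a time gives $S_n(t;sD)\le(K+1)\Delta_n^L$. □

For the generalized median, Theorem 5.4 of [17] gives convergence in $\mu$-measure. Under halfspace symmetry we now obtain uniform convergence.

**Corollary 4.2.** *In Theorem 4.1, let each $P_t$ have a unique center of halfspace symmetry $x^*(t)$. Then almost surely any maximizers $x_n(t)$ of $hD(\cdot\,;P_{n,t})$ converge to $x^*(t)$ uniformly on $T$.*

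*Proof.* Put $\varepsilon_n=\sup_tS_n(t;hD)$. Comparing $x_n(t)$ with $x^*(t)$ gives
$$hD(x_n(t);P_t)\ge1/2-2\varepsilon_n.$$
The map $(t,u)\mapsto hD(u;P_t)$ is upper semicontinuous ([14], Prop. 1).

Let $t_n\to t$ and $\liminf hD(u_n;P_{t_n})\ge1/2$. The sequence $u_n$ is bounded by (2.1). Each of its limit points has depth at least $1/2$ with respect to $P_t$, so $u_n\to x^*(t)$. This applies, along any subsequence, to both $u_n=x_n(t_n)$ and $u_n=x^*(t_n)$. Compactness of $T$ gives the claim. □

### 4.2. Classes that are not quasi-analytic

In this subsection the series (2.2) converges. We construct functions on $\mathbb R$ and regard them as functions of the first coordinate of $t\in T$.

**Lemma 4.3.** *Each open interval $I$ contains the support of a smooth function $\varphi_I\ge0$, $\varphi_I\not\equiv0$, with $|\varphi_I^{(j)}|\le M_j$ for all $j\ge0$.*

*Proof.* Let $a_0\ge a_1\ge\dots>0$ be summable. The infinite convolution $\varphi$ of the uniform densities on $[0,a_j]$ is a smooth density supported in $[0,\sum a_j]$, and it satisfies $|\varphi^{(j)}|\le2^j/(a_0\cdots a_j)$ ([9], Thm. 1.3.5).

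Take $a_0=\gamma$ and $a_j=\min\{\gamma,2M_{j-1}/M_j\}$ for $j\ge1$. For small $\gamma$ the sum is less than the length of $I$. Since $a_j=2M_{j-1}/M_j$ for all large $j$, we have $|\varphi^{(j)}|\le CM_j$. Translate $\varphi$ and divide by $C$. □

The next example uses a nowhere dense random zero set, a known obstacle to uniform laws of large numbers for random closed sets [15].

**Example 4.4.** For each open dyadic interval $I\subset(0,1)$, of length $2^{-g}$ with $g=g(I)\ge1$, take an independent Bernoulli variable $\xi_I$ with mean $1/(10g(g+1))$. Put
$$W=\sum_I4^{-g(I)}\xi_I\varphi_I.$$
Then $|W^{(j)}|\le M_j$, so $W\in\mathcal C_M$. Each point lies in at most one interval of each length, hence
$$\mathsf P(W(t)=0)\ge0.9\qquad\text{for all }t. \tag{4.1}$$

For large $g$, any given subinterval of $(0,1)$ contains at least $c2^g$ dyadic intervals of length $2^{-g}$. By the Borel–Cantelli lemma, the open set $\{W>0\}$ is almost surely dense. For independent copies $W_i$, the set
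$$G=\bigcap_i\{t\in T\colon W_i(t)>0\}$$
is therefore almost surely residual.

Let $X=We_1$, where $e_1$ is the first unit vector. By (4.1), both depths of the origin with respect to $P_t$ are at least $0.9$. For $t\in G$ the origin lies outside the convex hull of $X_1(t),\dots,X_n(t)$ for every $n$, so both sample depths are zero. Thus $G\subset\mathcal E(hD)\cap\mathcal E(sD)$.

**Example 4.5.** Let $K\ge2$. Independently of $W$, let $X$ equal $e_1$, $We_2$ or $-We_2$ with probabilities $0.4$, $0.3$ and $0.3$. By (4.1), $P_t(\{0\})\ge0.54$. Hence $x^*(t)=0$ is the unique center of halfspace symmetry for every $t$.

Let $\pi_n^0,\pi_n^+,\pi_n^-$ be the sample frequencies of the three types. For $t\in G$, let $C^\pm$ be the convex hull of $e_1$ and the sample values of type $\pm$. Then $C^+\cap C^-=\{e_1\}$. Any $u\ne e_1$ can thus be strictly separated from $C^+$ or from $C^-$, which gives
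$$hD(u;P_{n,t})\le\max\{\pi_n^+,\pi_n^-\}.$$
On the other hand, $hD(e_1;P_{n,t})\ge\pi_n^0$. Almost surely, for all large $n$, the sample median therefore equals $e_1$ at every point of the residual set $G$.

These failures might be blamed on the choice of depth. The next theorem concerns arbitrary depths. Its use of infinitely many independent coordinates comes from Kuelbs and Zinn [12], who treated the halfspace depth.

**Theorem 4.6.** *Suppose that the series (2.2) converges. There is $P\in\mathcal P_M$, symmetric about zero, such that every $F$ satisfying* (F₁) *and* (F₂) *has $F(x;P_n)=0$ almost surely, for each $x\in\mathcal C_M^K$ and each $n$.*

*Proof.* Take functions $\varphi_k$ from Lemma 4.3, supported in disjoint subintervals of $(0,1)$. With independent symmetric signs $\xi_k$, put
$$X=\sum_{k\ge1}2^{-k}\xi_k\varphi_ke_1.$$
Fix $x$ and $n$. For each $k$ there is a sign $s_k$ such that $\varphi_k\,(x-2^{-k}s_k\varphi_ke_1)\not\equiv0$. Almost surely, for some $k$, all $n$ observations have $k$th sign $s_k$. For this $k$ we have $\varphi_kX_i=\varphi_kX_1$ for $i\le n$, and $\varphi_k(x-X_1)\not\equiv0$.

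For $\nu>0$, the map $y\mapsto(1+\nu\varphi_k)y-\nu\varphi_kX_1$ is of the form in (F₁), and it fixes every observation. Hence
$$F(x;P_n)=F\big(x+\nu\varphi_k(x-X_1);P_n\big).$$
By (F₂), the right-hand side tends to zero as $\nu\to\infty$. □

### 4.3. Proof of Theorem 2.2

Assume (i). By (O₂), Theorem 4.1 and Corollary 4.2 apply to every $P\in\mathcal P_M$. This gives (ii), (iii) and (v).

For (iv), take $F=ID$. Property (F₁) follows from the affine invariance of $hD$, and (F₂) follows from (2.1). For symmetric $P$ we have $ID(0;P)\ge1/2$. Theorem 4.1 gives (F₄), even almost surely and uniformly in $x$.

If (i) fails, Example 4.4 contradicts (ii) and (iii), and Example 4.5 contradicts (v). By Theorem 4.6, conditions (F₁), (F₂) and (F₄) force $F(\cdot\,;P)\equiv0$ for a symmetric $P$. This contradicts (F₃). □

**Remark 4.7.** As an infimum of halfspace depths, $ID$ is also quasi-concave and invariant under all rearrangements of the domain. On a quasi-analytic class it therefore combines universal consistency with all three properties that are shown to fail for integrated depths in [17], namely $(\mathrm{DF}_1^C)$, $(\mathrm{DF}_3)$ and $(\mathrm{DF}_4)$.

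## 5. Rates of convergence

Let $d=1$. For $z_0,\dots,z_K\in\mathbb R^K$, form the square matrix with columns $(1,z_i)$. Let $\chi(z_0,\dots,z_K)$ list the signs, in $\{-,0,+\}$, of all its minors that involve the first row.

For $K+1$ independent paths, let $\Lambda$ be the number of *change points*, that is, points near which
$$t\mapsto\chi(X_1(t),\dots,X_{K+1}(t))$$
is not constant. The change points form a random closed set, so $\Lambda$ is measurable. For definable paths $\Lambda$ is finite.

For $A,\beta>0$, let $\mathcal P(A,\beta)$ consist of the distributions on $\mathcal C^K([0,1])$ such that
$$\mathsf P(\Lambda>k)\le A(\log k)^{-\beta}\qquad\text{for all integers }k\ge2.$$
Put
$$R_n=\sup_{P\in\mathcal P(A,\beta)}\mathsf E\sup_tS_n(t;hD).$$
The inner supremum is universally measurable, being a supremum of a jointly Borel function.

**Theorem 5.1.** *Let $\eta>0$. There are $c,C>0$, depending only on $K,A,\beta,\eta$, such that for all large $n$:*

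*(i) if $\beta>K+1$, then $cn^{-1/2}\le R_n\le Cn^{-1/2}$;*

*(ii) if $\beta\le K+1$, then $cn^{-\beta/(\beta+K+1)}\le R_n\le Cn^{-\beta/(\beta+K+1)+\eta}$.*

*The lower bounds hold already for distributions with polynomial paths.*

The proof is in Appendix B. A moment of $\log(2+\Lambda)$ of order greater than $K+1$ thus gives the root-$n$ rate, without any continuity of the marginals. Since $\beta$ can be arbitrarily small, no polynomial rate holds uniformly over distributions of analytic paths. We do not determine the factor $n^{o(1)}$ in (ii).

## Appendix A. Proof of Theorem 3.1

**Measurability.** Tame sets are closed under Boolean operations and under adding or permuting real coordinates. They are also closed under projection along a real coordinate. Indeed, the fibers of such a projection are finite unions of points and intervals, hence $\sigma$-compact. By the Arsenin–Kunugui theorem, a Borel set with $\sigma$-compact fibers has a Borel projection ([10], Thm. 18.18).

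Consequently, any set described by finitely many tame conditions and quantifiers over real variables is tame. In particular, all the events below are Borel.

**Part (i).** We use induction on $p$, for all $Y$ and $Q$ at once. For $p=0$ the space is a single point and cannot be split.

Assume the assertion for $p$. By taking common refinements, it extends to a finite family of tame sets: for each cell, the probability that some member splits it can be made arbitrarily small. Now let $Z\subset Y\times\mathbb R^p\times\mathbb R$ be tame, and let $\varepsilon<1$.

*Step 1: boundary points.* Let $B(y,\theta)$ consist of $0$ and the boundary points of the fiber $Z_{y,\theta}\subset\mathbb R$. This set is finite. By (O₁), the Borel sets
$$Y_k=\{y\colon|B(y,\theta)|\le k\text{ for all }\theta\}$$
increase to $Y$. Conditioning on $Y_k$ changes probabilities by at most $Q(Y\setminus Y_k)$, so we may assume that $Y=Y_k$.

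Enumerate $B(y,\theta)$ as $b_1(y,\theta)\le\dots\le b_k(y,\theta)$, repeating the largest element if necessary. These functions have tame graphs.

*Step 2: the sample size.* Let $y_1,\dots,y_r$ be a random sample from $Q$, and fix $\theta$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to each $b_i(\cdot,\theta)$. It gives $r$, depending only on $k$ and $\varepsilon$, such that the following holds with probability at least $3/4$.

**(N$_\theta$)** Every open interval containing none of the points $b_i(y_a,\theta)$, $i\le k$, $1\le a\le r$, meets $B(y,\theta)$ with $Q$-probability at most $\varepsilon/2$.

*Step 3: partition of the base.* Consider the tame subsets of $Y^{r+1}\times\mathbb R^p$ defined by the following conditions on $(y_0,\dots,y_r;\theta)$, for $i,j\le k$ and $0\le a,a'\le r$:

- $b_i(y_a,\theta)<b_j(y_{a'},\theta)$;
- $Z_{y_0,\theta}$ contains the point $b_i(y_0,\theta)$;
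- $Z_{y_0,\theta}$ contains an open interval with left endpoint $b_i(y_0,\theta)$;
- $Z_{y_0,\theta}$ contains an open interval with right endpoint $b_i(y_0,\theta)$.

Call $(y_0,\dots,y_r)$ *steady* on $C\subset\mathbb R^p$ if the truth value of each condition is constant over $\theta\in C$. By the induction hypothesis, $\mathbb R^p$ has a finite definable partition such that, for each cell $C$, steadiness fails with $Q^{r+1}$-probability at most $\varepsilon/8$.

Fix a non-empty cell $C$ and a point $\theta_C\in C$. By Markov's inequality, with probability at least $3/4$ the sample $y_1,\dots,y_r$ satisfies
$$Q\{y_0\colon(y_0,\dots,y_r)\text{ is not steady on }C\}\le\varepsilon/2. \tag{A.1}$$
Fix $y_1,\dots,y_r$ satisfying both (A.1) and (N$_{\theta_C}$).

*Step 4: partition of $C\times\mathbb R$.* By (A.1), some $y_0$ makes the tuple steady. Hence the order relations among the functions $b_i(y_a,\cdot)$, $a\ge1$, are constant on $C$. After removing repetitions, these are definable functions $f_1<\dots<f_m$ on $C$. Partition $C\times\mathbb R$ into their graphs and the $m+1$ open bands between, below and above them.

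Let $y_0$ make the tuple steady. The position of $f_l(\theta)$ among the points $b_i(y_0,\theta)$ does not depend on $\theta\in C$. Neither does the membership in $Z_{y_0,\theta}$ of each point $b_i(y_0,\theta)$, or of each interval complementary to these points. So $Z_{y_0}$ splits no graph.

Suppose further that the fiber of a given band over $\theta_C$ misses $B(y_0,\theta_C)$. Then, for every $\theta\in C$, its fiber over $\theta$ lies in the complementary interval with the same index. So that band is not split either. By (A.1) and (N$_{\theta_C}$), every cell is split with probability at most $\varepsilon$. This completes the induction.

**Part (ii).** For $\theta$ in a cell $C$ from (i),
$$\{y\colon C\subset Z_y\}\subset\{y\colon\theta\in Z_y\}\subset\{y\colon C\cap Z_y\ne\emptyset\}.$$
The probabilities of the two outer sets differ by at most $\varepsilon$. Apply the strong law of large numbers to these finitely many sets, and let $\varepsilon\to0$ along a sequence. □

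## Appendix B. Proof of Theorem 5.1

For $J\subset[0,1]$, let $\mathcal A_J$ be the class of sets $\{x\colon h(x(t))\ge0\}$, with $t\in J$ and $h$ affine. An *$\varepsilon$-bracket* consists of all sets lying between two nested Borel sets whose difference has $P$-measure at most $\varepsilon$.

### B.1. Brackets on an interval

Let $\varepsilon\le1/2$. Consider the complements of affine subspaces of $\mathbb R^K$, together with the wedges $\{g>0>g'\}$ for affine $g,g'$. These sets form a VC class.

By the $\varepsilon$-net theorem [8], there is an integer $r\ge\max\{K+1,2/\varepsilon\}$, with $r\le C_K\varepsilon^{-1}\log(1/\varepsilon)$, that has the following property. For every distribution, with probability at least $3/4$, a sample of size $r$ meets all of these sets whose mass exceeds $\varepsilon/(2(K+1)^2+2)$. Put $\delta=r^{-K-1}/4$.

**Lemma B.1.** *Let $J$ be an interval or a point. Suppose that $\chi(X_1(t),\dots,X_{K+1}(t))$ is constant on $J$ with probability at least $1-\delta$. Then $\mathcal A_J$ is covered by at most $(2r^K+1)^{K+1}$ $\varepsilon$-brackets.*

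*Proof.* Fix $s\in J$. There are paths $x_1,\dots,x_r$, called pivots, such that:

- (a) their values at $s$ have the above net property for $P_s$;
- (b) $\chi$ is constant on $J$ for any $K+1$ of them;
- (c) the set $\Gamma$ of paths $x$ for which $\chi$ is constant on $J$, for $x$ together with any $K$ pivots, has $P(\Gamma)\ge1-1/r$.

Indeed, a random sample violates each condition with probability at most $1/4$. For (b) use the union bound, and for (c) use the union bound and Markov's inequality.

Let $V_t$ be the affine hull of the pivots at time $t$. By (b), the matrix with columns $(1,x_a(t))$ has constant rank $\rho$ on $J$. Moreover, a fixed set of $\rho$ rows, including the first, is independent throughout $J$.

For a set $I$ of $\rho-1$ pivots, let $g_{I,t}(z)$ be the determinant formed by these rows and the columns $(1,x_a(t))$, $a\in I$, and $(1,z)$. It is affine in $z$. If $x$ is a pivot or $x\in\Gamma$, the sign of $g_{I,t}(x(t))$ is constant on $J$. So is the truth value of $x(t)\in V_t$, which is decided by the minors of order $\rho+1$ involving the first row.

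Fix $t\in J$ and an affine $h$. Consider the affine functions on $V_t$ that are non-negative at the pivots where $h\ge0$ and non-positive at the other pivots. They form a pointed polyhedral cone in a space of dimension $\rho$, and this cone contains $h|_{V_t}$. Each extreme ray vanishes at $\rho-1$ affinely independent pivots, so it is spanned by some $\pm g_{I,t}$. By Carathéodory's theorem,
$$h=\sum_{l=1}^q c_l\,\sigma_lg_{I_l,t}\quad\text{on }V_t,$$
where $0\le q\le K+1$, $c_l>0$, $\sigma_l=\pm1$, and each $\sigma_lg_{I_l,t}$ belongs to the cone.

No two summands have strictly opposite signs at a pivot, and this remains true at time $s$. Let $U$ be the union of $\mathbb R^K\setminus V_s$ and the wedges
$$\{\sigma_lg_{I_l,s}>0>\sigma_{l'}g_{I_{l'},s}\},\qquad l,l'\le q.$$
None of these sets contains a pivot at time $s$, so (a) gives $P_s(U)\le\varepsilon/2$.

If $x\in\Gamma$ and $x(s)\notin U$, then $x(t)\in V_t$, and no two summands have strictly opposite signs at $x(t)$. For such $x$,
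$$h(x(t))\ge0\iff\sigma_lg_{I_l,s}(x(s))\ge0\ \text{ for all }l.$$
The excluded paths have measure at most $1/r+\varepsilon/2\le\varepsilon$. Both they and the right-hand condition depend only on the list $(\sigma_l,I_l)_{l\le q}$. Each list thus gives one bracket, and there are at most $(2r^K+1)^{K+1}$ lists. □

### B.2. Upper bounds

Let $P\in\mathcal P(A,\beta)$. Choose $k$ with $\log k\le C\delta^{-1/\beta}$ and $\mathsf P(\Lambda>k)\le\delta/2$. The measure
$$\lambda(B)=\mathsf E\big[\#\{\text{change points in }B\}\,\mathbf 1\{\Lambda\le k\}\big]$$
has total mass at most $k$. Cutting at its quantiles divides $[0,1]$ into $O(k/\delta)$ points and open intervals, with $\lambda$-measure at most $\delta/2$ on each interval. Lemma B.1 applies to every piece.

Hence, for any $\zeta>(K+1)/\beta$, the class $\mathcal A_{[0,1]}$ is covered by at most $\exp(C\varepsilon^{-\zeta})$ $\varepsilon$-brackets.

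Put $\varepsilon_l=2^{-l}$. For a set $B$ in the class, let $B_l\subset B$ be the lower end of an $\varepsilon_l$-bracket containing it, with $B_0=\emptyset$. Let $B_L'$ be the upper end of the bracket at level $L$. Then
$$|(P_n-P)B|\le\sum_{l=1}^L\big|(P_n-P)(\mathbf 1_{B_l}-\mathbf 1_{B_{l-1}})\big|+\big|(P_n-P)(B_L'\setminus B_L)\big|+\varepsilon_L.$$
At level $l$ there are at most $\exp(C\varepsilon_l^{-\zeta})$ functions, each bounded by one and with second moment at most $3\varepsilon_l$. Bernstein's maximal inequality ([23], Lem. 19.33) yields
$$R_n\le\varepsilon_L+C\sum_{l=1}^L\Big(\sqrt{\varepsilon_l^{1-\zeta}/n}+\varepsilon_l^{-\zeta}/n\Big).$$

If $\beta>K+1$, take $\zeta<1$ and $\varepsilon_L\asymp n^{-1/2}$. This gives $R_n\le Cn^{-1/2}$. Otherwise $\zeta>1$, and the choice $\varepsilon_L\asymp n^{-1/(1+\zeta)}$ gives $R_n\le Cn^{-1/(1+\zeta)}$. Take $\zeta$ close to $(K+1)/\beta$.

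### B.3. Lower bounds

For (i), let $X$ be the constant $0$ or the constant $e_1$, with equal probabilities. Then $\Lambda=0$, and the expected error of the depth of the origin is of order $n^{-1/2}$.

For (ii), put
$$m=\lfloor c_0n^{(K+1)/(\beta+K+1)}\rfloor,\qquad v=(1,\dots,1),\qquad \Pi=\{u\colon u\cdot v=0\}.$$
Choose generic points $z_1,\dots,z_m\in\Pi$. Every minor involving the first row and formed from distinct members of the list $z_1,\dots,z_m,-v$ is then non-zero, except for the minors of order $K+1$ formed from the $z_i$ alone. This holds because $\Pi$ projects onto every proper coordinate subspace, and $-v\notin\Pi$.

Choose distinct times $t_S$, indexed by $S\subset\{1,\dots,m\}$. Take polynomials $f_i$ of degree less than $2^m$ with $f_i(t_S)=\mathbf 1\{i\in S\}$. Let $P$ give mass $1/(2n)$ to each path
$$x_i(t)=z_i+\gamma f_i(t)v,$$
and the remaining mass to the constant path $-v$. Take $\gamma>0$ so small that all the non-zero minors above keep their signs on $[0,1]$.

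Then $\Lambda=0$ unless all $K+1$ paths are among the $x_i$, an event of probability $(m/2n)^{K+1}$. In every case $\Lambda\le K2^m$, by counting zeros of the full determinant. Since $(m/2n)^{K+1}m^\beta\le c_0^{\beta+K+1}$, a small $c_0$ ensures that $P\in\mathcal P(A,\beta)$.

Let $S$ index the paths $x_i$ that are absent from the sample. Then
$$\mathsf E|S|=m\big(1-\tfrac1{2n}\big)^n\ge m/2.$$
At time $t_S$ the sample lies in $\{u\cdot v\le0\}$, while the absent paths lie in $\{u\cdot v=K\gamma\}$. If $S\neq\emptyset$, the centerpoint theorem ([4], Lem. 6.3) gives a point in the convex hull of the absent values with depth at least $1/(K+1)$ among them. Its sample depth is zero, and its population depth is at least $|S|/(2n(K+1))$. Therefore
$$R_n\ge\frac{m}{4n(K+1)}\ge c\,n^{-\beta/(\beta+K+1)}.\qquad\square$$

## References

[1] A. Chernikov, D. Galvin and S. Starchenko, Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Math.* **26** (2020) 25.

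[2] G. Claeskens, M. Hubert, L. Slaets and K. Vakili, Multivariate functional halfspace depth. *J. Amer. Statist. Assoc.* **109** (2014) 411–423.

[3] K.L. Clarkson, New applications of random sampling in computational geometry. *Discrete Comput. Geom.* **2** (1987) 195–222.

[4] D.L. Donoho and M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** (1992) 1803–1827.

[5] L. Dümbgen, Limit theorems for the simplicial depth. *Statist. Probab. Lett.* **14** (1992) 119–128.

[6] R. Fraiman and G. Muniz, Trimmed means for functional data. *Test* **10** (2001) 419–440.

[7] I. Gijbels and S. Nagy, Consistency of non-integrated depths for functional data. *J. Multivariate Anal.* **140** (2015) 259–282.

[8] D. Haussler and E. Welzl, ε-nets and simplex range queries. *Discrete Comput. Geom.* **2** (1987) 127–151.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer (1990).

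[10] A.S. Kechris, *Classical Descriptive Set Theory*. Springer (1995).

[11] J. Kuelbs, T. Kurtz and J. Zinn, A CLT for empirical processes involving time-dependent data. *Ann. Probab.* **41** (2013) 785–816.

[12] J. Kuelbs and J. Zinn, Concerns with functional depth. *ALEA* **10** (2013) 831–855.

[13] M.C. Laskowski, Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* **45** (1992) 377–384.

[14] I. Mizera and M. Volauf, Continuity of halfspace depth contours and maximum depth estimators: diagnostics of depth-related methods. *J. Multivariate Anal.* **83** (2002) 365–388.

[15] I. Molchanov, *Theory of Random Sets*. Springer (2005).

[16] K. Mosler, Depth statistics. In *Robustness and Complex Data Structures*. Springer (2013) 17–34.

[17] S. Nagy, I. Gijbels, M. Omelka and D. Hlubinka, Integrated depth for functional data: statistical properties and consistency. *ESAIM: PS* **20** (2016) 95–130.

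[18] S. Nagy, T. Mrkvička and A. Elías, Which depth to use to construct functional boxplots? arXiv:2409.18603 (2024).

[19] H.D. Nguyen, J. Westerhout and X. Guo, On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153 (2026).

[20] J.-P. Rolin, P. Speissegger and A.J. Wilkie, Quasianalytic Denjoy–Carleman classes and o-minimality. *J. Amer. Math. Soc.* **16** (2003) 751–777.

[21] L. Tian and J.O. Royset, Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026).

[22] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press (1998).

[23] A.W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press (1998).
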